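# Similarity Suffices to Compete with the Best Shared Representation of Tasks with Overlapping Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pair oracle draws two examples from a random classification task and reveals their inputs and whether their labels agree. Suppose that the tasks have $q$ categories and a common, known input distribution. It is shown that any sufficiently accurate predictor of the oracle lets a learner compete, in logistic risk, with the best shared representation. This may be an arbitrary map into the unit ball of a Hilbert space, followed by task-specific linear heads of norm at most $B$. Excess risk $O(\epsilon)$ is reached with $B^4\epsilon^{-5}\ln q$ examples of a new task, and with $B^2\epsilon^{-2}$ examples per task if $B^2\epsilon^{-2}$ tasks are learned together. For representation classes of small Rademacher complexity, the results extend to finite samples of pairs and unlabeled inputs, and to input distributions which merely overlap. In contrast, every representation computed from the oracle alone may need exponential dimension and exponentially large linear heads to reach inverse polynomial excess logistic risk. The results concern sample sizes, not running times.

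**Keywords:** learning similarity, transfer learning, learning to learn, shared representations

## 1. Introduction

To say that two things belong together is much less than to say what they are. If such judgments come from many observers, each with a private system of categories and each asked only once, there seems to be little hope of reconstructing any one system. Yet judgments of this kind are routinely used to prepare a learner for categories it has never seen.

Maurer (2008) gave dimension-free guarantees for predicting such judgments, and closed with two problems. One was to explain why learned similarity transfers. The other was to prepare optimally for future samples larger than one example per category, for which he suggested a catalogue of representations indexed by sample size. Both lead to the same question: how much of the benefit of a shared representation survives when tasks are observed only through their similarity judgments?

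We show that for tasks with overlapping inputs all of it survives, at a polynomial price in sample size. We also show that it cannot always be stored in a representation with linear heads.

### 1.1 Environments and Their Pair Oracles

**Assumption 1:** There is a standard Borel space $\mathcal X$ of inputs, and there are $q\ge2$ labels. A *task* $\tau$ is a probability measure on $\mathcal X\times\{1,\dots,q\}$, with input distribution $\mu_\tau$. Tasks are drawn independently from an unknown distribution, the *environment*.

The *pair oracle* $\rho$ draws a fresh task and two independent examples $(x,y),(x',y')$ from it. It returns $(x,x',r)$, where $r=1$ if $y=y'$ and $r=-1$ otherwise. This is the mixed oracle of Maurer (2008, Section 5.2).

**Assumption 2:** Let $\mu=\mathbb E_\tau\mu_\tau$. The measures $\tau(\cdot,y)$ have densities $p_{\tau,y}$ with respect to $\mu$, and for a known $\chi\ge1$

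$$\mathbb E_\tau\sum_y\int p_{\tau,y}^2\,d\mu\le\chi .$$

This says that the inputs overlap. If all tasks have the same input distribution, then $p_{\tau,y}(x)$ is the conditional probability of $y$, and we take $\chi=1$. The assumption also holds if $d\mu_\tau/d\mu\le\chi$, or if at most $\chi$ different input distributions occur.

A *score* is a function $u:\mathcal X\to\mathbb R^q$. Its logistic risk is

$$R_\tau(u)=\mathbb E_{(x,y)\sim\tau}\left[\operatorname{lse}(u(x))-u_y(x)\right],\qquad \operatorname{lse}(u)=\ln\sum_y e^{u_y}.$$

A *representation* is a measurable map $\phi$ from $\mathcal X$ to the unit ball of a separable, infinite-dimensional Hilbert space $H$. A *head* is a tuple $W=(w_1,\dots,w_q)\in H^q$, with $\|W\|^2=\sum_y\|w_y\|^2$. Together they define the score $W\phi=(\langle w_y,\phi(\cdot)\rangle)_y$. For a class $\mathcal F$ of representations our benchmark is

$$R_B^*(\mathcal F)=\inf_{\phi\in\mathcal F}\ \mathbb E_\tau\inf_{\|W\|\le B}R_\tau(W\phi).$$

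We write $R_B^*$ when $\mathcal F$ contains all representations. We do not assume that the benchmark is small, that the logistic model is correct, or that the tasks are diverse.

### 1.2 Risk Bounds for Transfer

The first theorem applies to a similarity predictor obtained by any method.

**Theorem 1** *Suppose that all tasks have input distribution $\mu$. Let $K(x,x')=\Pr\{r=1\mid x,x'\}$, and let $\hat K$ be a symmetric function with $\|\hat K-K\|_{L_2(\mu\times\mu)}\le\eta$. For every $B>0$ there are learners, whose only prior knowledge of the environment is $\mu$ and $\hat K$, with the following guarantees.*

*(i) Let $0<\epsilon\le B$. From $\ell\ge B^4\epsilon^{-5}\ln q$ examples of one random task $\tau$, the first learner computes a score $\hat u$ with*

$$\mathbb E R_\tau(\hat u)\le R_B^*+22\epsilon+4B\sqrt\eta .$$

*(ii) From $n$ examples of each of $N$ random tasks, the second learner computes a representation $\hat\phi$ and heads of norm at most $B$ with*

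$$\mathbb E\,\frac1N\sum_{t=1}^NR_{\tau_t}(\hat W_t\hat\phi)\le R_B^*+B\left(\frac7{\sqrt n}+\frac{11}{\sqrt N}+4\sqrt\eta\right).$$

The squared distance $\|\hat K-K\|^2$ is the excess quadratic risk of $\hat K$ as a predictor of $1\{r=1\}$. So the theorem converts excess risk on pairs into excess risk on new tasks. Neither the input space nor the complexity of the best representation appears. The term $B/\sqrt n$ has the order of the usual bound for a learner who is told that representation.

**Corollary 2** *In the setting of Theorem 1, suppose that there is a representation under which every task has a head of norm at most one that scores the correct label at least $\gamma$ above all others, almost surely. Let $0<\alpha<1$ and $B=\gamma^{-1}\ln(4q/\alpha)$, and suppose $\eta\le(\alpha/(20B))^2$. Then a random task can be learned to expected classification error $\alpha$ from $\mu$, $\hat K$ and $O(\gamma^{-4}\alpha^{-5}\ln^5(4q/\alpha))$ examples.*

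Mere learnability of the environment would not give such a result. Consider the linear functionals on $\mathbb F_2^d\setminus\{0\}$, composed with one unknown permutation of the inputs. Knowledge of the permutation reduces the sample size from exponential to linear in $d$. The oracle reveals nothing about it, because any two distinct inputs are similar with probability $1/2$.

The next theorem uses only finite samples. For a class $\mathcal F$ define

$$\mathcal F^{(1)}=\{x\mapsto\langle w,\phi(x)\rangle:\phi\in\mathcal F,\ \|w\|\le1\},\qquad \mathcal F^{(2)}=\{(x,x')\mapsto\langle\phi(x),\phi(x')\rangle:\phi\in\mathcal F\},$$

$$\Gamma_m=\max_{j=1,2}\ \sup_{z_1,\dots,z_m}\mathbb E_\sigma\sup_{f\in\mathcal F^{(j)}}\left|\frac1m\sum_{i=1}^m\sigma_if(z_i)\right|,$$

where the $\sigma_i$ are independent uniform signs. For a finite class, $\Gamma_m=O(\sqrt{\ln(2|\mathcal F|)/m})$. For linear representations of a subset of $\mathbb R^D$, $\Gamma_m\le D/\sqrt m$.

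**Theorem 3** *Let Assumptions 1 and 2 hold, let $\mathcal F$ be a countable class and let $B>0$. There are learners which receive $m$ draws from the pair oracle and $m$ further inputs from $\mu$, and have the following guarantees.*

*(i) Let $0<\epsilon\le B$, $n=\lceil B^2/\epsilon^2\rceil$ and $N=\lceil\chi B^2/\epsilon^2\rceil$. Given $m+n$ unlabeled inputs from each of $N$ random tasks, and $\ell\ge\chi B^4\epsilon^{-5}\ln q$ labeled examples from the first task $\tau$ only, the first learner computes a score with*

$$\mathbb ER_\tau(\hat u)\le R_B^*(\mathcal F)+22\epsilon+80\chi B^3\epsilon^{-2}\sqrt{q\Gamma_m}.$$

*(ii) Let $n$ and $N$ be arbitrary. Given $m$ unlabeled inputs and $n$ labeled examples from each of $N$ random tasks, the second learner computes $\hat\phi\in\mathcal F$ and heads of norm at most $B$ with*

$$\mathbb E\,\frac1N\sum_{t=1}^NR_{\tau_t}(\hat W_t\hat\phi)\le R_B^*(\mathcal F)+B\left(\frac7{\sqrt n}+11\sqrt{\frac\chi N}+40\chi n\sqrt{q\Gamma_m}\right).$$

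The complexity of $\mathcal F$ is paid for entirely with unlabeled inputs and with tasks that each contribute one bit. With a common input distribution, the oracle can supply all the unlabeled inputs.

### 1.3 The Limits of Fixed Representations

The usual practice is to train a representation on pairs, freeze it, and fit a linear head to the new task. This cannot match Theorem 1, even with unlimited data at both stages.

**Theorem 4** *For every sufficiently large even $d$ there is a finite family of environments of binary tasks, all with uniform inputs on $\{-1,1\}^d$ and all with the same pair oracle, such that the following holds with $B=8d\ln d$.*

*(i) In every environment of the family, $R_B^*$ equals the Bayes risk.*

*(ii) For every representation $\psi$, on average over the family,*

$$\mathbb E_\tau\inf_{\|W\|\le2^{d/4}}R_\tau(W\psi)\ge R_B^*+\frac1{8d^5}.$$

*The same holds without a constraint on $W$ if the values of $\psi$ span at most $2^{d/4}$ dimensions.*

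A representation computed from the oracle has the same distribution in all these environments, so it is subject to (ii). The learner of Theorem 1 (i), with $\hat K=K$, gets below this excess risk with polynomially many examples.

Our learners use similarity differently. The labeled examples cast similarity-weighted votes on the unlabeled inputs. These votes may be far from the true label probabilities. We then fit a shared representation to the votes of several tasks, and show that no bounded representation can make much use of their errors.

Section 2 collects the tools. Section 3 proves Theorem 1 and its corollary. Section 4 introduces a risk functional on pairs for each future sample size and proves Theorem 3. Section 5 proves Theorem 4, and Section 6 discusses earlier work.

## 2. Notation and Preliminary Results

We write as though all optima were attained. Measurable near-optima from countable dense families cost an arbitrarily small error, which is absorbed by the rounding of our constants. Appendix A lists the main symbols.

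### 2.1 Operators Associated with Tasks and Representations

We abbreviate $L_2(\mu)$ to $L_2$. The operator norm is $\|\cdot\|_\infty$, the Hilbert-Schmidt norm is $\|\cdot\|_2$, and $Q_f$ is the operator $g\mapsto\langle g,f\rangle f$. Operators act on $q$-tuples componentwise. Inner products and squared norms of tuples are summed over the components.

A task gives the tuple $p_\tau=(p_{\tau,y})_y\in L_2^q$. The *similarity operator* is

$$K=\mathbb E_\tau\sum_yQ_{p_{\tau,y}}.$$

It is positive and $\operatorname{tr}K\le\chi$. Its integral kernel is the density, with respect to $\mu\times\mu$, of the part of $\rho$ on which $r=1$. This agrees with the notation of Theorem 1. For a bounded operator $T$, and a bounded symmetric kernel $s$ with integral operator $S$, we have

$$\mathbb E_\tau\|Tp_\tau\|^2=\operatorname{tr}(TKT^*),\qquad \mathbb E_\rho\left[1\{r=1\}s(x,x')\right]=\operatorname{tr}(KS).\tag{1}$$

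A representation $\phi$ gives the operator $\Phi:L_2\to H$ defined by $\Phi g=\int g\phi\,d\mu$. Since $\Phi\Phi^*=\int Q_{\phi(x)}d\mu(x)$, we have $\|\Phi\|_2\le1$. The operator $\Psi$ of any bounded map $\psi$ is defined in the same way. The risk splits as

$$R_\tau(W\phi)=\int\operatorname{lse}(W\phi)\,d\mu_\tau-\langle W,\Phi p_\tau\rangle .\tag{2}$$

Only the second term involves labels. The function $\operatorname{lse}$ is 1-Lipschitz and $u\mapsto\operatorname{lse}(u)-u_y$ is $\sqrt2$-Lipschitz. In particular

$$|R_\tau(W\phi)-\ln q|\le\sqrt2\,\|W\|.\tag{3}$$

### 2.2 Rademacher Averages

We use the standard symmetrization inequality. For independent, identically distributed $Z_i$ and a class of integrable functions,

$$\mathbb E\sup_f\frac1m\sum_i\left(f(Z_i)-\mathbb Ef(Z_1)\right)\le2\,\mathbb E\sup_f\frac1m\sum_i\sigma_if(Z_i).$$

It also holds with the difference reversed, or with absolute values inside both suprema. We further need the vector contraction inequality of Maurer (2016).

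**Theorem 5** *Let $\mathcal G$ be a class of $\mathbb R^k$-valued functions, let $z_1,\dots,z_m$ be points, and let $h_1,\dots,h_m$ be real functions which are $L$-Lipschitz in the Euclidean norm. Then, with independent uniform signs,*

$$\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ih_i(g(z_i))\le\sqrt2L\ \mathbb E\sup_{g\in\mathcal G}\sum_{i,j}\sigma_{ij}g_j(z_i).$$

### 2.3 A Bound Which Is Uniform over All Representations

The following lemma is the reason why no complexity term appears in Theorem 1. Its Gaussian step is borrowed from the usual proof of the little Grothendieck inequality.

**Lemma 6** *Let $e,e_1,\dots,e_N$ be independent, identically distributed, square integrable random elements of $L_2^q$. For every class $\mathcal F$,*

$$\mathbb E\sup_{\phi\in\mathcal F}\frac1N\sum_t\|\Phi e_t\|\le\sqrt{\frac\pi2}\left(\sup_{\phi\in\mathcal F}\sqrt{\mathbb E\|\Phi e\|^2}+\sqrt{\frac{8\,\mathbb E\|e\|^2}N}\right).$$

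**Proof** For $f\in L_2^q$ and $g\in L_2$ put $[f,g]=(\sum_y\langle f_y,g\rangle^2)^{1/2}$, and define

$$Z=\sup_{\|g\|\le1}\left(\frac1N\sum_t[e_t,g]-\mathbb E_e[e,g]\right)\ge0.$$

Symmetrization and Theorem 5 give

$$\mathbb EZ\le\frac{2\sqrt2}N\,\mathbb E\Big\|\sum_{t,y}\sigma_{ty}e_{t,y}\Big\|\le\sqrt{8\,\mathbb E\|e\|^2/N}.$$

Fix $\phi$. Let $g=\sum_k\xi_k\Phi^*b_k$, where $(b_k)$ is an orthonormal basis of $H$ and the $\xi_k$ are independent standard normal variables. Then $\mathbb E_\xi\|g\|^2=\|\Phi\|_2^2\le1$, and $\mathbb E_\xi[f,g]^2=\|\Phi f\|^2$ for every $f$.

By Jensen's inequality, a centered Gaussian vector $G$ satisfies $\mathbb E\|G\|\ge\|(\mathbb E|G_y|)_y\|=\sqrt{(2/\pi)\mathbb E\|G\|^2}$. Using this and the homogeneity of $[f,\cdot]$,

$$\sqrt{\frac2\pi}\,\frac1N\sum_t\|\Phi e_t\|\le\mathbb E_\xi\frac1N\sum_t[e_t,g]\le\mathbb E_\xi\big(\mathbb E_e[e,g]+\|g\|Z\big)\le\sqrt{\mathbb E\|\Phi e\|^2}+Z.$$

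Since $Z$ does not depend on $\phi$, we can take the supremum over $\phi$ and then the expectation. ■

## 3. Transfer by Voting and Refitting

We first treat several tasks together. Afterwards we dispense with the labels of all but one.

### 3.1 The Transfer Inequality

**Definition 7** *A vote kernel for sample size $n$ is a symmetric function $s\in L_2(\mu\times\mu)$ whose integral operator satisfies $0\le S\le I$ and $\|S\|_2^2\le\chi n$. Its bias relative to $\mathcal F$ is*

$$b(S)=\sup_{\phi\in\mathcal F}\sqrt{\mathbb E_\tau\|\Phi(I-S)p_\tau\|^2}.$$

The bias counts only the part of $(I-S)p_\tau$ which one representation can detect across the environment. It can be small when $(I-S)p_\tau$ is large.

Given examples $(x_{ti},y_{ti})_{i\le n}$ from each task $\tau_t$, define the *votes* and the *vote risk* by

$$v_{t,y}(x)=\frac1n\sum_{i:\,y_{ti}=y}s(x_{ti},x),\qquad \tilde R_t(u)=\int\operatorname{lse}(u)\,d\mu_{\tau_t}-\int\langle v_t,u\rangle\,d\mu .\tag{4}$$

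The votes may be negative and need not sum to one. We do not correct this.

**Proposition 8** *Let $s$ be a vote kernel for sample size $n$. With the supremum taken over $\phi\in\mathcal F$ and heads $W_1,\dots,W_N$ of norm at most $B$,*

$$\mathbb E\sup\frac1N\sum_t\left|R_{\tau_t}(W_t\phi)-\tilde R_t(W_t\phi)\right|\le\sqrt{\frac\pi2}\,B\left(b(S)+\frac1{\sqrt n}+4\sqrt{\frac\chi N}\right).$$

*A minimizer of $\sum_t\tilde R_t(W_t\phi)$ over the same set has expected average risk at most $R_B^*(\mathcal F)$ plus twice the right side.*

**Proof** Put $e_t=v_t-p_{\tau_t}$. These are independent and identically distributed. By (2), the difference of the two risks is $\langle W_t,\Phi e_t\rangle$, whose absolute value is at most $B\|\Phi e_t\|$.

Conditionally on $\tau_t$, the tuple $v_t$ is an average of $n$ independent tuples with mean $Sp_{\tau_t}$. The $i$-th of these has $s(x_{ti},\cdot)$ in position $y_{ti}$ and zeros elsewhere. Unconditionally, $x_{ti}$ has distribution $\mu$. Hence for every bounded operator $T$,

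$$\begin{aligned}\mathbb E\|Te_t\|^2&\le\mathbb E_\tau\|T(I-S)p_\tau\|^2+\frac1n\int\|Ts(x,\cdot)\|^2d\mu(x)\\&=\mathbb E_\tau\|T(I-S)p_\tau\|^2+\frac{\|TS\|_2^2}n.\end{aligned}$$

For $T=\Phi$ this is at most $b(S)^2+1/n$. For $T=I$ it is at most $2\chi$. Lemma 6 now gives the first assertion.

For the second, compare the minimizer with a fixed $\phi\in\mathcal F$ and the best head for each task. Take expectations and then the infimum over $\phi$. ■

### 3.2 Votes from a Similarity Predictor

**Proof of Theorem 1 (ii)** Here $\chi=1$ and $\mathcal F$ contains all representations. Regard $\hat K$ as a compact symmetric operator, so that $\|\hat K-K\|_\infty\le\eta$. Let $S$ project onto the eigenvectors of its $n$ largest positive eigenvalues, or of all its positive eigenvalues if there are fewer. The kernel of $S$ is a vote kernel.

Since $\operatorname{tr}K\le1$, the $(n+1)$-st eigenvalue of $K$ is at most $1/n$. By the minimax principle, $\langle\hat Kg,g\rangle\le(1/n+\eta)\|g\|^2$ on the range of $I-S$. Therefore

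$$(I-S)K(I-S)\le(1/n+2\eta)I.$$

By (1) and $\|\Phi\|_2\le1$ we get $b(S)^2\le1/n+2\eta$.

The vote risks can be computed from $\mu$, $\hat K$ and the examples. By Proposition 8 their joint minimizer has expected excess risk at most

$$\sqrt{2\pi}\,B\left(\frac2{\sqrt n}+\frac4{\sqrt N}+\sqrt{2\eta}\right),$$

which is less than the stated bound. ■

### 3.3 A Single New Task

The joint learner reads only $nN$ labels, and there are few enough ways to choose them that we can try them all.

**Lemma 9** *Suppose that a learner achieves expected average risk at most $R$ on $N$ random tasks. It uses $n$ labeled examples of each, and auxiliary data which contain no labels of these tasks. Then another learner achieves expected risk at most $R+nN\ell^{-1}\ln q$ on the first task. It uses the same auxiliary data, $n$ unlabeled inputs from each task, and $\ell$ labeled examples of the first task.*

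**Proof** Call the first task $\tau$ and move it to a uniformly random position. For each of the $q^{nN}$ labelings of the $nN$ inputs, run the given learner and retain its score for $\tau$. Let $U$ be the resulting list. The unseen true labels form one of these labelings, so $\mathbb E\min_{u\in U}R_\tau(u)\le R$.

Condition on $\tau$ and $U$. Put $P_u(y\mid x)=e^{u_y(x)-\operatorname{lse}(u(x))}$. For $k=0,\dots,\ell$, let $P_k$ be the mixture of the $P_u$ with weights proportional to $\prod_{i\le k}P_u(y_i\mid x_i)$, computed on the labeled examples. With one additional example, used only in the analysis, telescoping gives for every $u\in U$

$$\prod_{k=0}^{\ell}P_k(y_{k+1}\mid x_{k+1})\ge\frac1{|U|}\prod_{i=1}^{\ell+1}P_u(y_i\mid x_i).$$

Return the score $\hat u_y(x)=\ln\big((\ell+1)^{-1}\sum_kP_k(y\mid x)\big)$. Taking logarithms and expectations, and using the convexity of $-\ln$, we get

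$$\mathbb E[R_\tau(\hat u)\mid\tau,U]\le\min_{u\in U}R_\tau(u)+\frac{\ln|U|}{\ell+1}.\qquad ■$$

**Proof of Theorem 1 (i)** Apply Lemma 9 to part (ii) with $n=N=\lceil B^2/\epsilon^2\rceil\le2B^2/\epsilon^2$. All unlabeled inputs can be drawn from $\mu$, so the other $N-1$ tasks exist only in the analysis. The excess risk is at most $7\epsilon+11\epsilon+4B\sqrt\eta+4\epsilon$. ■

In this proof the list $U$ is built before the new task is seen. What similarity provides is thus a catalogue of classifiers, of logarithmic size $O(B^4\epsilon^{-4}\ln q)$.

**Proof of Corollary 2** Multiplying the heads by $B$ gives $R_B^*\le(q-1)e^{-B\gamma}\le\alpha/4$. Necessarily $\gamma\le\sqrt2$, so $B>1$ and we may take $\epsilon=\alpha/100$. The expected logistic risk is then at most $(0.25+0.22+0.2)\alpha<\alpha\ln2$. Whenever a label of highest score is wrong, the logistic loss is at least $\ln2$. ■

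## 4. Learning the Vote Kernel from Pairs

The kernel $K$ may be too complex to estimate. To compete with a class $\mathcal F$ we need only a vote kernel of small bias relative to $\mathcal F$, and this can be built from $\mathcal F$ itself.

### 4.1 A Risk Functional for Future Samples of Size n

Put $\Lambda=\chi n\ge1$. A *mixture* is a finite direct sum

$$\psi=\bigoplus_j\sqrt{\Lambda\alpha_j}\,\phi_j,\qquad\phi_j\in\mathcal F,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=1.$$

Thus $\|\psi(x)\|^2\le\Lambda$. Write $M=\Psi^*\Psi$ and $C=\Psi\Psi^*=\int Q_{\psi(x)}d\mu(x)$, and define

$$s_\psi(x,x')=\left\langle(I+C)^{-1}\psi(x),\psi(x')\right\rangle .$$

The operator of this kernel is $S_\psi=\Psi^*(I+C)^{-1}\Psi=M(I+M)^{-1}$. It is a vote kernel, because $0\le S_\psi\le I$ and $\|S_\psi\|_2^2\le\operatorname{tr}M\le\Lambda$. Our risk functional is

$$J_n(\psi)=\operatorname{tr}\left(K(I+M)^{-1}\right)=\operatorname{tr}K-\mathbb E_\rho\left[1\{r=1\}s_\psi(x,x')\right].\tag{5}$$

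The second expression follows from (1). Up to a constant, $J_n$ is an expectation over pairs, whatever the future sample size $n$.

**Lemma 10** *If $J_n(\psi)\le\inf J_n+\eta$, the infimum being over all mixtures, then $b(S_\psi)^2\le2\eta+2/n$.*

**Proof** Fix $\phi\in\mathcal F$ and put $V=(I+M)^{-1}=I-S_\psi$. The map $\psi'=\sqrt{\Lambda/(\Lambda+1)}\,(\psi\oplus\phi)$ is a mixture, and its operator $M'$ satisfies

$$I+M'\ge\frac\Lambda{\Lambda+1}\,(I+M+\Phi^*\Phi).$$

Inversion reverses the operator order, and $\operatorname{tr}K/\Lambda\le1/n$. Therefore

$$J_n(\psi')\le\operatorname{tr}\left(K(I+M+\Phi^*\Phi)^{-1}\right)+\frac1n.$$

Since $0\le\Phi V\Phi^*\le I$, the Woodbury identity gives

$$(I+M+\Phi^*\Phi)^{-1}=V-V\Phi^*(I+\Phi V\Phi^*)^{-1}\Phi V\le V-\tfrac12V\Phi^*\Phi V.$$

Combining these inequalities with (1),

$$J_n(\psi)-\eta\le J_n(\psi')\le J_n(\psi)-\tfrac12\,\mathbb E_\tau\|\Phi Vp_\tau\|^2+\frac1n.\qquad ■$$

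### 4.2 Estimation

Given the pairs $(x_i,x_i',r_i)_{i\le m}$, let $\hat s_\psi$ be defined like $s_\psi$, with $C$ replaced by $\hat C=m^{-1}\sum_iQ_{\psi(x_i)}$. Both kernels are bounded by $\Lambda$ in absolute value. Write $\hat{\mathbb E}$ for the average over the pairs, and put

$$\Delta=\sup_{\psi,x,x'}\left|s_\psi(x,x')-\hat s_\psi(x,x')\right|+\sup_\psi\left|(\mathbb E_\rho-\hat{\mathbb E})\left[1\{r=1\}s_\psi\right]\right|.$$

**Lemma 11** $\mathbb E\Delta\le34\Lambda^2\Gamma_m$.

**Proof** Let $\mathcal G$ be the convex hull of $\mathcal F^{(1)}$. It contains zero, its members take values in $[-1,1]$, and its Rademacher average is at most $\Gamma_m$. For a unit vector $w=\bigoplus_jw_j$ we have $\sum_j\sqrt{\alpha_j}\|w_j\|\le1$, so

$$\langle w,\psi(\cdot)\rangle\in\sqrt\Lambda\,\mathcal G.\tag{6}$$

Multiplication is $\sqrt2$-Lipschitz on $[-1,1]^2$. Theorem 5 therefore gives, for fixed $c_i\in[-1,1]$,

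$$\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ic_ig(x_i)g(x_i')\le4\Gamma_m.$$

Inserting absolute values costs a factor of two, and symmetrization costs another. The argument also applies with $x_i'$ replaced by $x_i$. Thus

$$\mathbb E\sup_{g\in\mathcal G}\left|(\mathbb E_\rho-\hat{\mathbb E})\left[1\{r=1\}g(x)g(x')\right]\right|\le16\Gamma_m,\qquad\mathbb E\sup_{g\in\mathcal G}\left|(\mathbb E_\rho-\hat{\mathbb E})\,g(x)^2\right|\le16\Gamma_m.\tag{7}$$

The resolvent identity gives $|s_\psi-\hat s_\psi|\le\Lambda\|C-\hat C\|_\infty$. By (6) and the second bound in (7), the first part of $\Delta$ has expectation at most $16\Lambda^2\Gamma_m$.

For the second part, write $(I+C)^{-1}=I-C(I+C)^{-1}$ and expand the last operator in its eigenvectors. Its eigenvalues $\beta_k$ are nonnegative and sum to at most $\operatorname{tr}C\le\Lambda$. By (6),

$$s_\psi(x,x')=\langle\psi(x),\psi(x')\rangle-\Lambda\sum_k\beta_kg_k(x)g_k(x'),\qquad g_k\in\mathcal G.$$

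The first term is $\Lambda$ times a convex combination of members of $\mathcal F^{(2)}$. It contributes at most $2\Lambda\Gamma_m$, by symmetrization and because deleting terms does not increase a Rademacher average. The second term contributes at most $16\Lambda^2\Gamma_m$ by (7). ■

### 4.3 The Algorithm and Its Analysis

Let $z_{t1},\dots,z_{tm}$ be the unlabeled inputs of task $t$, and let $z_1,\dots,z_m$ be the inputs from $\mu$. The joint learner is given in Table 1.

| Step | Operation |
|---|---|
| Similarity | Choose a mixture $\psi$ to maximize $\sum_{i:\,r_i=1}\hat s_\psi(x_i,x_i')$. |
| Voting | Compute votes $\hat v_t$ as in (4), using the kernel $\hat s_\psi$. |
| Refitting | Choose $\phi\in\mathcal F$ and heads of norm at most $B$ to minimize $\sum_t\hat R_t(W_t\phi)$, where $\hat R_t(u)=\frac1m\sum_j\big(\operatorname{lse}(u(z_{tj}))-\langle\hat v_t(z_j),u(z_j)\rangle\big)$. |

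Table 1: Transfer from a sample of pairs

**Proof of Theorem 3** We begin with (ii). By (5), the chosen mixture minimizes $J_n$ up to $2\Delta$. Lemmas 10 and 11 give

$$\mathbb E\,b(S_\psi)\le\sqrt{2/n}+\sqrt{136}\,\Lambda\sqrt{\Gamma_m}.$$

Let $v_t$ and $\tilde R_t$ be defined by (4) with the kernel $s_\psi$. The pairs are independent of the $N$ tasks and their examples, so Proposition 8 applies conditionally on the pairs. It remains to compare $\tilde R_t$ with $\hat R_t$ on the admissible scores $u=W\phi$, all of which satisfy $\|u(x)\|\le B$.

Let $\bar R_t$ be the expectation of $\hat R_t$ over the unlabeled inputs. For every $x$ we have $\|\hat v_t(x)-v_t(x)\|\le\Delta$, so

$$|\bar R_t(u)-\tilde R_t(u)|\le B\Delta.$$

Also $\|\hat v_t(x)\|\le\Lambda$. The two parts of $\hat R_t$ are therefore averages of functions of the score which are 1-Lipschitz and $\Lambda$-Lipschitz respectively. Each of the $q$ components of $u$ lies in $B\mathcal F^{(1)}$. Symmetrization and Theorem 5 give, for either sign,

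$$\mathbb E\sup_u\pm\big(\bar R_t(u)-\hat R_t(u)\big)\le2\sqrt2(1+\Lambda)qB\Gamma_m\le4\sqrt2\,\Lambda qB\Gamma_m.$$

Comparing the minimizer with a fixed representation, as in Proposition 8, incurs each of the three errors twice. The expected excess risk, divided by $B$, is thus at most

$$\sqrt{2\pi}\left(\frac{1+\sqrt2}{\sqrt n}+4\sqrt{\frac\chi N}+\sqrt{136}\,\Lambda\sqrt{\Gamma_m}\right)+68\Lambda^2\Gamma_m+8\sqrt2\,\Lambda q\Gamma_m.$$

With $\zeta=\Lambda\sqrt{q\Gamma_m}$, this is at most $7/\sqrt n+11\sqrt{\chi/N}+30\zeta+80\zeta^2$. This proves (ii) if $\zeta\le1/8$. Otherwise $40\zeta>2\sqrt2$, and (ii) follows from (3).

For (i), apply Lemma 9 to (ii), using $n\le2B^2/\epsilon^2$ and $N\le2\chi B^2/\epsilon^2$. ■

## 5. The Failure of Linear Heads

We use tasks whose label probabilities are quadratic polynomials, while their logits have substantial components of high degree. The first property lets many small environments share one oracle. The second prevents one representation from serving them all.

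**Proof of Theorem 4** Put $\delta=d^{-4}$, and for $|z|\le d$ define

$$f(z)=\delta+\frac{z^2}{4d^2},\qquad\lambda(z)=\ln\frac{1-f(z)}{f(z)}.$$

Then $0\le\lambda\le4\ln d$, and $\lambda$ decreases in $|z|$. For $a\in\{-1,1\}^d$, let $\tau_a$ have uniform inputs and give the first label probability $f_a(x)=f(\langle a,x\rangle)$. Write $\lambda_a(x)=\lambda(\langle a,x\rangle)$. With $\operatorname{Ent}$ denoting binary entropy, the Bayes risk $R_0=\int\operatorname{Ent}(f_a)\,d\mu$ does not depend on $a$.

*The environments.* There is a list $A$ of at most $4d^2$ sign vectors such that any four coordinates of a uniformly chosen member are independent and uniform. This is the dual BCH construction of Alon et al. (1986). For $\theta\in\{-1,1\}^d$, environment $\theta$ chooses $\tau_a$ with $a$ uniform in the coordinatewise product $\theta A$.

Given $x$ and $x'$, the probability of equal labels is a polynomial of degree at most four in $a$. So all these environments have the same oracle. In environment $\theta$, the map $\phi=B^{-1}(\lambda_a)_{a\in\theta A}$ takes values in the unit ball. For task $\tau_a$, take $w_1=0$ and let $w_2$ be $B$ times the basis vector indexed by $a$. This attains $R_0$ and proves (i).

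If $\theta$ is uniform, then $a$ is uniform on the cube. It therefore suffices to prove (ii) for uniform $a$.

*A test function.* Let

$$h_a(x)=\cos\frac{\pi\langle a,x\rangle}4=\operatorname{Re}\prod_{j=1}^d\frac{1+\mathrm i\,a_jx_j}{\sqrt2}.$$

The $h_a$ are the translates of one function whose Fourier coefficients all have modulus at most $2^{-d/2}$. By Parseval's identity,

$$\mathbb E_a\langle h_a,g\rangle^2\le2^{-d}\|g\|^2\qquad\text{for all }g\in L_2.\tag{8}$$

Let $\omega_j=\mu\{x:\langle a,x\rangle=4j\}$. Since $\langle a,x\rangle$ is even, $\langle h_a,\lambda_a\rangle=\sum_{|j|\le d/4}(-1)^j\omega_j\lambda(4j)$. The numbers $\omega_j\lambda(4j)$ are nonnegative and decrease in $|j|$. Moreover $\omega_0\ge1/\sqrt{2d}$, and

$$\lambda(0)-2\lambda(4)\ge\ln(d^4-1)-2\ln(d^2/4)>2.$$

The alternating series estimate gives

$$\langle h_a,\lambda_a\rangle\ge\omega_0\big(\lambda(0)-2\lambda(4)\big)\ge\sqrt{2/d}.\tag{9}$$

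*Linear heads miss the test function.* The risk of a score $u$ depends only on $\beta=u_1-u_2$, and equals $\int(\ln(1+e^\beta)-f_a\beta)\,d\mu$. We need only consider heads of risk at most $\ln2$, the risk of the zero head. We claim that there is a set $\Omega$, independent of $a$, with $\mu(\Omega)\ge1-1/d$ and

$$\mathbb E_a\sup_\beta|\langle h_a1_\Omega,\beta\rangle|\le d^52^{-d/8},\tag{10}$$

the supremum being over those heads.

If $\|W\|\le2^{d/4}$, let $\Omega$ be the whole cube. Then $|\langle h_a,\beta\rangle|\le\sqrt2\,2^{d/4}\|\Psi h_a\|$. Summing (8) over the coordinates of $\psi$ gives $\mathbb E_a\|\Psi h_a\|^2\le2^{-d}$, and (10) follows.

In the other case, $\beta$ ranges over a space of dimension $D\le2^{d/4}$. By Auerbach's lemma this space has a basis $g_1,\dots,g_D$ with $\|g_j\|_{L_1}=1$, in which every coefficient of $\beta$ has modulus at most $\|\beta\|_{L_1}$. The integrand of the risk is at least $\delta|\beta|$, so $\|\beta\|_{L_1}\le d^4$. Let $\Omega=\{\sum_j|g_j|\le Dd\}$. Markov's inequality gives $\mu(\Omega)\ge1-1/d$, and we have $\|g_j1_\Omega\|^2\le Dd$. By (8), the left side of (10) is at most $d^4D\,2^{-d/2}\sqrt{Dd}$, which proves the claim.

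*The risk bound.* For $t\in[0,1]$ we have $\ln(1+e^\beta)\ge t\beta+\operatorname{Ent}(t)$. Apply this with

$$t=f_a+\kappa h_a1_\Omega,\qquad\kappa=\frac\delta4\sqrt{2/d}.$$

Both $t$ and $f_a$ lie in $[\delta/2,1/2]$, where $|\operatorname{Ent}''|\le4/\delta$. Since $\operatorname{Ent}'(f_a)=\lambda_a$, Taylor's theorem gives

$$R_{\tau_a}(u)\ge R_0+\kappa\langle h_a1_\Omega,\lambda_a\rangle+\kappa\langle h_a1_\Omega,\beta\rangle-2\kappa^2/\delta.$$

By (9) and (10), the mean excess risk of the best head is at least

$$\kappa\left(\sqrt{2/d}-\frac{4\ln d}d-d^52^{-d/8}\right)-\frac{2\kappa^2}\delta=\frac{1-o(1)}{4d^5}.\qquad ■$$

## 6. Related Work

The use of learned similarity for transfer goes back at least to Thrun and Mitchell (1995). Baxter (1997) derived a canonical distance from an environment and showed its optimality for nearest-neighbor approximation. Maurer (2008) introduced the framework followed here, and bounded the error of verification from a single example. Bao et al. (2022) recover a binary classifier from pairs of the same task. Our pairs come from tasks other than the one to be solved.

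The standard bounds for shared representations charge the complexity of the class to the labeled examples of the training tasks (Baxter, 2000; Maurer, 2009; Maurer et al., 2016; Tripuraneni et al., 2020). They also need each training task to be large enough to fit a head. In Theorem 3 the total number of labeled examples is independent of the class.

For very small tasks, the closest classification result is that of Aliakbarpour et al. (2024). In the realizable case they learn a $k$-dimensional linear representation of $\mathbb R^D$ from $k+2$ examples in each of $D(1/\epsilon)^{O(k)}$ tasks. They observe that $k+1$ examples are insufficient in their distribution-free setting. They need neither overlap, norm bounds nor unlabeled data. Under these additional conditions, Theorem 3 uses one bit from each of polynomially many tasks, permits nonlinear representations and drops realizability.

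For linear regression, Kong et al. (2020) combine many tiny tasks with a few larger ones, and Duchi et al. (2022) recover a subspace from two examples per task. Both rely on second moments which lie in the desired subspace. Cai et al. (2026) obtain sharp subspace rates for classification with Gaussian inputs, where Stein's identity provides a similar alignment. Theorem 4 shows that in our generality no suitable subspace of moderate dimension can be recovered from pairs.

Spectral theories of contrastive learning control linear heads through approximation of the target by leading eigenfunctions of a pair operator (HaoChen et al., 2021; Johnson et al., 2023). For instance, the few-shot bound of Luthra et al. (2026) contains the energy of the target outside the retained subspace. A shared margin does not make this energy decay quickly. The tasks $\operatorname{sign}\langle a,x\rangle$ on a cube of odd dimension $d$ have margin $1/d$. For small fixed $\alpha$ and large $d$, leaving out only a fraction $\alpha$ of their energy takes $d^{\Omega(1/\alpha^2)}$ eigenfunctions (see O'Donnell, 2014, Section 5.3). Our proof depends on the largest discarded eigenvalue, which is always small, and not on the sum of the discarded eigenvalues.

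Several ingredients are borrowed:

- The splitting (2) is the mean-operator factorization of Quadrianto et al. (2009) and Patrini et al. (2016). The recovery of large-margin classifiers from label correlations also appears in Feldman (2012) and in Daniely and Feldman (2019).
- Wegel et al. (2025) refit to pseudo-labels under Bregman losses. Their pseudo-labels estimate the Bayes predictors, which our votes need not do.
- The functional (5) is a population form of the ridge objective in multi-task feature learning (Argyriou et al., 2008).
- Lemma 9 combines the enumeration of labelings, as in Hopkins et al. (2022), with progressive mixtures (Barron, 1987).
- The orthogonality argument of Section 5 follows a familiar pattern in lower bounds for linear embeddings (see Ben-David et al., 2002).

## 7. Conclusion

For tasks with overlapping inputs, similarity judgments and unlabeled data suffice to compete in logistic risk with the best bounded shared representation. The number of labeled examples is polynomial and independent of the complexity of that representation. This answers the question about transfer for such environments, and (5) supplies a risk functional on pairs for every future sample size. A catalogue of frozen representations trained on pairs cannot do the same with linear heads of polynomial norm or dimension.

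Several questions remain. The bound for a single task grows like $B^4$, against $B^2$ for a known representation, and we do not know if the gap is real. The learner attaining it enumerates exponentially many labelings. Theorem 4 concerns logistic risk at inverse polynomial accuracy, and gives no separation in classification error. Finally, the theory does not cover transfer to inputs which never occur in the environment, such as the transfer from letters to digits in the experiments of Maurer (2008).

## Appendix A. Notation Table

| Notation | Description | Section |
|---|---|---|
| $\tau,\ \mu_\tau,\ \mu$ | task, its input distribution, mean input distribution | 1.1 |
| $\rho$ | pair oracle | 1.1 |
| $p_\tau,\ \chi$ | label densities, overlap constant | 1.1 |
| $R_\tau,\ R_B^*(\mathcal F)$ | logistic risk, benchmark | 1.1 |
| $\Gamma_m$ | Rademacher complexity of $\mathcal F$ | 1.2 |
| $K$ | similarity operator | 2.1 |
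| $\Phi,\ \Psi$ | operators of the maps $\phi,\ \psi$ | 2.1 |
| $s,\ S,\ b(S)$ | vote kernel, its operator, its bias | 3.1 |
| $v_t,\ \tilde R_t$ | votes, vote risk | 3.1 |
| $J_n$ | risk functional on pairs | 4.1 |

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

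J. Baxter. The canonical distortion measure for vector quantization and function approximation. In *ICML*, 1997.

J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

J. Duchi, V. Feldman, L. Hu, and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. In *NeurIPS*, 2022.

V. Feldman. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

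M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

D. D. Johnson, A. El Hanchi, and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. In *ICLR*, 2023.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

A. Maurer. Learning similarity with operator-valued large-margin classifiers. *Journal of Machine Learning Research*, 9:1049–1082, 2008.

A. Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 75, 2009.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016.

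R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

N. Quadrianto, A. J. Smola, T. S. Caetano, and Q. V. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10, 2009.

S. Thrun and T. M. Mitchell. Learning one more thing. In *IJCAI*, 1995.

N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. In *NeurIPS*, 2020.

T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.
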